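# Globally Superlinear Computation of p-Conductances via Newton Continuation

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-conductance program classifies the vertices of a weighted graph by minimizing a $p$-energy under one affine constraint. Its semismooth Newton solver is known to converge superlinearly only locally, for integer or infinite $p$, and under a nonsingularity hypothesis. We give a Newton continuation method with a *global* superlinear rate for every fixed real $1<p<\infty$. The rate needs no hypothesis on the solution and does not depend on the weights or the labels. On a graph with $n$ vertices and $m$ edges, relative accuracy $\varepsilon$ takes $O_p(m\log\log(1/\varepsilon))$ Laplacian solves. For $p>2$, randomization replaces $m$ by $n$. At moderate accuracy, the method improves the best solve counts we know for $\ell_p$ regression by a power of $\log(n/\varepsilon)$. Its iterates eventually converge Q-quadratically on every instance. The doubly logarithmic dependence on $\varepsilon$ is necessary in the arithmetic model.

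## 1 Introduction

Graph-based semi-supervised learning extends a few labels to a whole dataset by minimizing an energy on a similarity graph. In *$p$-conductance learning* (Anonymous; see also Robertson et al., 2025), two classes are encoded as probability measures, and vertices are scored by the potential of least $p$-energy that separates them. For $p=2$ this takes one Laplacian solve, as in Poisson learning (Calder et al., 2020). Other exponents call for an iterative method.

Anonymous proposes a semismooth Newton augmented Lagrangian method. Theorem 4.6 of that paper gives convergence of the outer iteration, without a rate. Theorem 4.5 gives local superlinear convergence of the inner iteration for $p\in\{1,2,\dots\}\cup\{\infty\}$, provided that all generalized Hessians at the inner solution are nonsingular. For $2<p<\infty$, this proviso fails whenever the graph has an unlabeled leaf (Remark 3.4).

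Related solvers for the graph $p$-Laplacian use continuation in $p$ (Flores et al., 2022; Livne, 2026) or reweighted least squares (Storn, 2026). The best worst-case solve counts come from $\ell_p$ regression. For $p\ne2$, put
$$q=\frac p{p-1},\qquad r=\max\{p,q\},\qquad \theta=\frac{r-2}{3r-2},\qquad D=\log_2\frac n\varepsilon .$$
Improving on Bubeck et al. (2018), Adil et al. (2024) use $O_p(m^\theta D)$ linear solves; see also Ene et al. (2025). For $p>2$, Jambulapati et al. (2022) reduce this to $O_p(n^\theta D)$. These rates are linear, since every additional digit has the same cost. For rational $p$, general algebraic methods have doubly logarithmic dependence on $\varepsilon$, at a cost exponential in the dimension (Renegar, 1992).

Our starting point is that most digits are cheap. If $|t|^r$ is smoothed at scale $2^{-k}$, a coordinate of the solution causes difficulty only at scales close to its own size. The difficulty summed over *all* scales is therefore $O(m)$. Between the difficult scales, Newton's method can multiply the precision gained in each round by a constant factor.

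### 1.1 Our contributions

**Theoretical contributions.** We prove that $O_p(\mathcal T(N,D))$ Laplacian solves suffice, where
$$\mathcal T(N,D)=\begin{cases}N^\theta D^{1-\theta},&D\le N,\\ N\log(eD/N),&D\ge N.\end{cases}\tag{1}$$
Here $N=m$, and for $p>2$ we may also take $N=2n$ (Theorem 3.1). Up to constants, this saves a factor of at least $D^\theta$ over $N^\theta D$ at every accuracy. As $\varepsilon\to0$, the dependence on $D$ improves exponentially. We also prove unconditional Q-quadratic convergence (Theorem 3.2) and record a matching lower bound in $\varepsilon$ (Proposition 3.3).

**Algorithmic contributions.** Our method follows a smoothing path of the kind introduced by Bubeck et al. (2018). At difficult scales it uses a version of the width reduction of Adil et al. (2024), with the boosting step and weights of Jambulapati et al. (2022). Crossing long, easy stretches of a path quickly is an idea from linear programming (Vavasis & Ye, 1996). The new ingredients are the estimates over all scales in Theorem 3.6 and the step-size control that exploits them.

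**Scope.** Our guarantees concern this method, which differs from the augmented Lagrangian scheme. We count exact Laplacian solves in real arithmetic, and our constants are not uniform in $p$. We do not treat the linear programs $p=1,\infty$. We also do not improve the almost-linear running times known for flow problems at inverse-polynomial accuracy (Chen et al., 2022).

**Organization.** Section 2 recasts the program as a minimum-norm problem. Section 3 states the main results and studies the smoothing path. Section 4 gives the algorithm, and Section 5 lists open questions. Proofs are in the appendices.

## 2 Background and Problem Formulation

### 2.1 Preliminaries

Let $G=(V,E,w)$ be connected, with $n$ vertices, $m$ edges and positive weights. Let $B\in\mathbb R^{n\times m}$ be an oriented incidence matrix, $W=\operatorname{diag}(w)$, and $\mathcal H=\{\varphi\in\mathbb R^n:\mathbf 1^\top\varphi=0\}$. For distinct probability measures $\mu,\nu$ on $V$, put $b=\mu-\nu$. The program is
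$$\mathcal C_p(\mu,\nu)=\min\{\|B^\top\varphi\|_{w,p}:\varphi\in\mathcal H,\ b^\top\varphi=1\},\qquad \|u\|_{w,p}^p=\sum_e w_e|u_e|^p.\tag{2}$$
For $1<p<\infty$ it has a unique minimizer $\varphi_\star$. A feasible $\varphi$ is *$\varepsilon$-accurate* if
$$\|B^\top(\varphi-\varphi_\star)\|_{w,p}\le\varepsilon\,\mathcal C_p(\mu,\nu).$$
Its objective value is then within a factor $1+\varepsilon$ of the optimum.

A *Laplacian solve* applies $L_c^\dagger$ to a vector, where $L_c=B\operatorname{diag}(c)B^\top$ and $c>0$. The continuation method performs $O(m)$ further arithmetic operations and evaluations of powers per solve. Constants in $\lesssim$ and $\asymp$ depend only on $r$. Scalar operations act on vectors coordinatewise.

### 2.2 The minimum-norm framework

Fix $r>2$ and $\pi\in\mathbb R^m_{>0}$, and write
$$\langle x,z\rangle=\sum_i\pi_ix_iz_i,\qquad \|x\|_s^s=\sum_i\pi_i|x_i|^s,\qquad \|x\|_\infty=\max_i|x_i|,\qquad \mathcal E_R(z)=\langle Rz,z\rangle .$$
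Let $\mathcal A\subset\mathbb R^m$ be an affine subspace with direction space $U$ and $0\notin\mathcal A$. We consider
$$x^\star=\arg\min_{x\in\mathcal A}\|x\|_r.\tag{3}$$
We call $\pi$ *$N$-admissible* if $\sum_i\pi_i\le N$ and
$$\|x\|_\infty\le\|x\|_2\qquad\text{for all }x\in\operatorname{span}\mathcal A.\tag{4}$$
Then $N\ge1$, and $\|x\|_r\le\|x\|_2$ on $\operatorname{span}\mathcal A$. The choice $\pi=\mathbf 1$ is always $m$-admissible.

A *solve* computes $\arg\min_{z\in U}\{\langle g,z\rangle+\frac12\mathcal E_R(z)\}$ for given vectors $g$ and $R>0$.

**Lemma 2.1** (Reduction). *Let $p\in(1,\infty)\setminus\{2\}$ and $0<\varepsilon\le1/2$. Program (2) reduces to an instance of (3) with $\pi=\mathbf 1$ in which each solve costs at most two Laplacian solves. There is $c=c(p)>0$ such that any $x\in\mathcal A$ with $\|x-x^\star\|_r\le c(\varepsilon/n)\|x^\star\|_r$ yields an $\varepsilon$-accurate potential after at most two more Laplacian solves.*

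*For $p>2$, the same holds with $2n$-admissible weights, which are found with high probability using $\operatorname{polylog}(n)$ Laplacian solves.*

The proof is in Appendix A. For $p>2$, the variable $x$ is a rescaled vector of potential differences. For $p<2$, it is a rescaled flow in the Beckmann dual (Anonymous, Theorem 3.8).

## 3 Theoretical properties of the program and its smoothing path

We first state the main results.

**Theorem 3.1** (Global superlinear rate). *Fix $p\in(1,\infty)\setminus\{2\}$. For every connected weighted graph, all $\mu\ne\nu$ and all $0<\varepsilon\le1/2$, Algorithm 2 yields an $\varepsilon$-accurate potential after*
$$O_p\big(\mathcal T(N,\log_2(n/\varepsilon))\big)$$
*Laplacian solves. This holds deterministically with $N=m$, and, for $p>2$, with high probability with $N=2n$. In particular, $O_p(N\log\log(4/\varepsilon))$ solves suffice.*

**Theorem 3.2** (Quadratic convergence without nonsingularity). *In the setting of Theorem 3.1, all but finitely many updates are full Newton steps. The iterates converge Q-quadratically: the potentials to $\varphi_\star$ if $p>2$, and the flows to the optimal flow if $p<2$.*

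Both theorems follow from Lemma 2.1 and Theorem 4.4; see the end of Appendix B. The next statement is an instance of the lower bounds of Renegar (1987) and Hochbaum (1994). Appendix A contains a direct proof.

**Proposition 3.3** (Lower bound). *Let $p=3$ and let $G$ be the unweighted path on three vertices. Suppose a deterministic algorithm uses only $+,-,\times,\div$ and comparisons, and always returns an $\varepsilon$-accurate potential. Then it performs $\Omega(\log\log(1/\varepsilon))$ operations for some $\mu,\nu$, as $\varepsilon\to0$.*

For $p=3$ and $w=\pi=\mathbf 1$, our algorithm needs only these operations, because its norm tests can be raised to integer powers. The two bounds therefore match in their dependence on $\varepsilon$.

**Remark 3.4** (Failure of nonsingularity). Let $2<p<\infty$. In the notation of Anonymous (Section 4.1), the inner Newton matrix is $\sigma B(I-Q)B^\top+\sigma bb^\top$, where $Q$ is the derivative of the proximal map. At an inner solution with edge variable $u$, the vector $B(w|u|^{p-2}u)$ is a multiple of $b$. If $e$ is the edge at a leaf where $b$ vanishes, this forces $u_e=0$, and so $Q_{ee}=1$. The Newton matrix then annihilates the centered indicator of the leaf.

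### 3.1 The smoothing path

From now on we work with (3) and $N$-admissible weights. Let $\alpha=(r+1)/(2r-1)\in(\frac12,1)$. Define an even $C^2$ function $\psi$ by $\psi(0)=\psi'(0)=0$ and
$$\psi''(t)=\alpha\quad(0\le t\le1-1/r),\qquad \psi''(t)=(r-1)t^{r-2}\quad(t\ge1),$$
with $\psi''$ affine on $[1-1/r,1]$. Then $\psi''\ge\frac12$, $\psi''(t)\asymp1+|t|^{r-2}$, and $\log\psi''$ is Lipschitz.

The choice of $\alpha$ gives $\psi'(1)=1$. Since $\psi'$ is convex on $[0,1]$, both $\psi'(t)$ and $t^{r-1}$ lie in $[0,t]$ there. Hence
$$\big|\psi'(t)-|t|^{r-2}t\big|\le|t|\,\mathbf 1_{\{|t|<1\}}.\tag{5}$$

Let $F(y)=\sum_i\pi_i\psi(y_i)$. For an integer *level* $k$, define
$$\bar x^k=\arg\min_{x\in\mathcal A}F(2^kx),\qquad \operatorname{gap}_k(x)=F(2^kx)-F(2^k\bar x^k).$$
We measure distances at level $k$ in the metric
$$\rho_k(x,x')=\|\Psi(2^kx)-\Psi(2^kx')\|_2,\qquad \Psi(t)=\int_0^t\sqrt{\psi''(s)}\,ds.$$
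The following estimates are of a standard type (Diening & Ettwein, 2008; Adil et al., 2024).

**Lemma 3.5.** *For $s,t\in\mathbb R$,*
$$\begin{aligned}\psi(s)-\psi(t)-\psi'(t)(s-t)&\asymp|\Psi(s)-\Psi(t)|^2\\&\asymp(1+|s|+|t|)^{r-2}|s-t|^2\asymp\psi''(t)|s-t|^2+|s-t|^r.\end{aligned}\tag{6}$$
*Consequently $\operatorname{gap}_k(x)\asymp\rho_k(x,\bar x^k)^2$ for $x\in\mathcal A$, and $\rho_{k+h}\lesssim2^{rh/2}\rho_k$ for $h\ge0$.*

### 3.2 Distance from the path to the solution

Put
$$\beta_k=\rho_k(x^\star,\bar x^k),\qquad S_k=\sum_{i:\,|2^kx_i^\star|<1}\pi_i\,|2^kx_i^\star|^{1/2}.$$

**Theorem 3.6** (Few difficult levels).

*(a) We have $\beta_k^2\lesssim S_k$ and $\sum_{k\in\mathbb Z}S_k\le4N$.*

*(b) Let $\gamma=(r-2)/(4r)$. There is a set $Z\subset\mathbb Z$ with $0\in Z$ and $|Z|\lesssim N$ such that*
$$\beta_k\lesssim2^{-\gamma\operatorname{dist}(k,Z)}\qquad\text{for all integers }k\notin Z.$$

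Both results are established in Appendix A. The set $Z$ depends on the instance, and the algorithm does not need to know it.

## 4 Algorithms for following the smoothing path

### 4.1 Newton steps and recentering

Given $x\in\mathcal A$ and a level $k$, let $y=2^kx$, $g=\psi'(y)$, $\omega=\psi''(y)$, and
$$\Delta=\arg\min_{z\in U}\{\langle g,z\rangle+\tfrac12\mathcal E_\omega(z)\}.$$
The *Newton step* is $x^+=x+2^{-k}\Delta$. The *Newton decrement* (Nesterov & Nemirovskii, 1994) is
$$\lambda_k(x)=\mathcal E_\omega(\Delta)^{1/2}=\max\{\langle g,z\rangle:z\in U,\ \mathcal E_\omega(z)\le1\}.$$

**Lemma 4.1** (Newton step). *We have $\min\{\lambda_k(x),1\}\lesssim\rho_k(x,\bar x^k)\lesssim\lambda_k(x)$. There is $c_0=c_0(r)\in(0,1]$ such that $\lambda_k(x)\le1$ implies $\lambda_k(x^+)\le\lambda_k(x)^2/c_0$.*

By Lemmas 3.5 and 4.1, we can fix $M_0=M_0(r)\in(0,1]$ such that $\operatorname{gap}_k(x)\le M_0$ implies $\lambda_k(x)\le c_0/2$. Larger gaps are handled by the following routine. Its constants $\kappa,\eta,\tau$ depend only on $r$ and are chosen in Appendix B.

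> **Algorithm 1.** Reduce$(y,M)$, for $y\in2^k\mathcal A$ and $M\ge M_0$
>
> Set $g=\psi'(y)$, $\omega=\psi''(y)$, $T=\lceil M^\theta\rceil$ and $a=v=z=0$. If $g\perp U$, return $y$.
>
> Repeat until $T$ averaging steps or $T$ boosting steps have occurred:
> 1. Set $R=\omega+a+v^{r-2}$ and $\Delta=\arg\min\{\mathcal E_R(\Delta'):\Delta'\in U,\ \langle g,\Delta'\rangle=-M/2\}$.
> 2. If $\|\Delta\|_r^2\le4\kappa M/T$, set $z\leftarrow z+\Delta/T$ and $v\leftarrow v+\eta|\Delta|/T$ (*averaging*).
> 3. Otherwise set $a\leftarrow a+\dfrac{2\kappa M}{T}\dfrac{|\Delta|^{r-2}}{\|\Delta\|_r^r}$ (*boosting*).
>
> Return whichever of $y$ and $y+\tau z$ has the smaller value of $F$.

Line 1 is one solve followed by a rescaling. The point of the next lemma is that the cost depends only on the gap, with no factor involving the dimension.

**Lemma 4.2** (Recentering). *From any $x\in\mathcal A$, repeated calls to Algorithm 1 reach a point with $\lambda_k\le c_0/2$ in $O_r(1+\operatorname{gap}_k(x)^\theta)$ solves. The gap need not be known, and it never increases.*

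### 4.2 Continuation with doubling steps

> **Algorithm 2.** Newton continuation
>
> Set $x=\arg\min_{x'\in\mathcal A}\|x'\|_2$. Rescale $\mathcal A$ and $x$ so that $\|x\|_\infty=\frac12$. Set $k=0$ and $h=1$.
>
> Repeat the following *round*:
> 1. Take $J$ Newton steps at level $k$.
> 2. If $\lambda_{k+h}(x)\le c_02^{-2h}$, set $(k,h)\leftarrow(k+h,2h)$ (*long move*).
> 3. Otherwise, if $h>1$, set $h\leftarrow h/2$.
> 4. Otherwise set $k\leftarrow k+1$ and recenter at level $k$ by Lemma 4.2 (*short move*).

The initial rescaling does not affect relative errors and is undone on output. In the analysis, all quantities refer to the rescaled instance.

**Lemma 4.3** (Number of rounds). *There is $J=J(r)$ such that, for every integer $\bar k\ge1$, the number of rounds that begin at a level below $\bar k$ is*
$$O_r\big(\min\{\bar k,\ N\log(2+\bar k/N)\}\big).$$

**Theorem 4.4** (Convergence for the minimum-norm problem). *Let $r>2$ and let $\pi$ be $N$-admissible.*

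*(a) For every $D\ge1$, all iterates of Algorithm 2 after the first $O_r(\mathcal T(N,D))$ solves satisfy*
$$\|x-x^\star\|_r\le2^{-D}\|x^\star\|_r.$$

*(b) There are finitely many short moves. All sufficiently late Newton steps satisfy $\|x^+-x^\star\|_2\le C\|x-x^\star\|_2^2$, with $C$ depending on the instance.*

Appendix B contains the proofs for this section. Since $\mathcal A$ is arbitrary, Theorem 4.4 also applies to general $\ell_r$ regression, with no dependence on a condition number.

## 5 Future directions

We leave two questions open.

1. Can the factor $N$ in front of $\log\log(1/\varepsilon)$ be reduced? Proposition 3.3 says nothing about this factor.
2. Is there a doubly logarithmic bound that is uniform over $p\in[1,\infty]$?

## References

D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Fast algorithms for $\ell_p$-regression. *J. ACM*, 71(5), 2024.

Anonymous. Graph-based semi-supervised learning via $p$-conductances. Manuscript under review.

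S. Bubeck, M. B. Cohen, Y. T. Lee, and Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. *STOC*, 2018.

J. Calder, B. Cook, M. Thorpe, and D. Slepčev. Poisson learning: Graph based semi-supervised learning at very low label rates. *ICML*, 2020.

L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

L. Diening and F. Ettwein. Fractional estimates for non-differentiable elliptic systems with general growth. *Forum Math.*, 20, 2008.

A. Ene, T. D. Nguyen, and A. Vladu. Improved $\ell_p$ regression via iteratively reweighted least squares. arXiv:2510.01729, 2025.

M. Flores, J. Calder, and G. Lerman. Analysis and algorithms for $\ell_p$-based semi-supervised learning on graphs. *Appl. Comput. Harmon. Anal.*, 60, 2022.

D. S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Math. Oper. Res.*, 19, 1994.

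A. Jambulapati, Y. P. Liu, and A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. *STOC*, 2022. arXiv:2111.01848.

O. E. Livne. A near-linear-time solver for graph $p$-Laplacian semi-supervised learning via continuation in $p$. arXiv:2607.03503, 2026.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

J. Renegar. On the worst-case arithmetic complexity of approximating zeros of polynomials. *J. Complexity*, 3, 1987.

J. Renegar. On the computational complexity of approximating solutions for real algebraic formulae. *SIAM J. Comput.*, 21, 1992.

S. J. Robertson, C. Holtz, Z. Wan, G. Mishne, and A. Cloninger. Robust graph-based semi-supervised learning via $p$-conductances. arXiv:2502.08873, 2025.

G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112, 1989.

J. Storn. The dual IRLS scheme for (hyper-)graph $p$-Laplacians and $\ell^p$ regression with large exponents. arXiv:2603.26061, 2026.

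M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38, 1990.

S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*, 74, 1996.

## A Proofs from Sections 2 and 3

**Proof of Lemma 2.1.** Let $A=W^{1/p}B^\top$, which is injective on $\mathcal H$, and let $\Pi=\operatorname{diag}(\pi)$.

*The case $p>2$.* Put $x=\Pi^{-1/p}A\varphi$, and let $\mathcal A$ be the image of the feasible set of (2). Since $\|x\|_p=\|B^\top\varphi\|_{w,p}$, relative errors in (2) and (3) coincide. A solve minimizes $f^\top\varphi+\frac12\varphi^\top L_c\varphi$ subject to $b^\top\varphi=0$, where $f\in\mathcal H$ and $c=\pi^{1-2/p}w^{2/p}R$. Its solution is a linear combination of $L_c^\dagger f$ and $L_c^\dagger b$.

For the weights we use Jambulapati et al. (2022, Definition 2.4 and Lemma 2.5). Given an $m\times d$ matrix $A$ of rank $d$ and $p\ge2$, their algorithm solves $\operatorname{polylog}(m)$ systems in matrices $A^\top\operatorname{diag}(c)A$. With high probability it returns positive weights with $\sum_i\pi_i\le2d$ such that $\pi_i$ is at least the $i$th leverage score of $\Pi^{1/2-1/p}A$. This score is the maximum of $v_i^2/\sum_jv_j^2$ over nonzero $v$ in the column space.

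Here $d=n-1$. For $x\in\operatorname{span}\mathcal A$, the vector $v=\Pi^{1/2}x$ lies in that column space. Thus $\pi_ix_i^2\le\pi_i\|x\|_2^2$, which is (4).

*The case $p<2$.* Take $\pi=\mathbf 1$, $r=q$ and $\mathcal A=\{x:A^\top x=b\}$. A solve returns $(A\varphi-g)/R$, where $L_c\varphi=A^\top(g/R)$ and $c=w^{2/p}/R$.

Define $u(x)=|x|^{q-2}x/\|x\|_q^q$. Optimality of $x^\star$ gives $u(x^\star)=A\varphi$ for some $\varphi\in\mathcal H$. Then $b^\top\varphi=\langle x^\star,u(x^\star)\rangle=1$ and $\|A\varphi\|_p=1/\|x^\star\|_q$. Every feasible $\varphi'$ satisfies $1=\langle x^\star,A\varphi'\rangle\le\|x^\star\|_q\|A\varphi'\|_p$. Hence $\varphi=\varphi_\star$.

Suppose $\|x-x^\star\|_q\le\delta\|x^\star\|_q$ with $\delta\le\frac12$. The pointwise bound
$$\big||x|^{q-2}x-|x^\star|^{q-2}x^\star\big|\lesssim(|x|+|x^\star|)^{q-2}|x-x^\star|$$
and Hölder's inequality, with $1/p=(q-2)/q+1/q$, give $\|u(x)-A\varphi_\star\|_p\lesssim\delta\|A\varphi_\star\|_p$.

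Project $u(x)$ orthogonally onto $\{A\varphi:b^\top\varphi=1\}$, using two Laplacian solves. This does not increase the $\ell_2$ error, so it multiplies the $\ell_p$ error by at most $m^{1/p-1/2}\le n$. Taking $\delta=c\varepsilon/n$ finishes the proof. □

**Proof of Proposition 3.3.** For $t\in[1,2]$, take $\mu=(t^2,0,1)/(1+t^2)$ and $\nu=(0,1,0)$. The optimality conditions give
$$\frac{\varphi_\star(1)-\varphi_\star(2)}{\varphi_\star(3)-\varphi_\star(2)}=t.$$
For small $\varepsilon$, the same ratio for an $\varepsilon$-accurate potential is within $C\varepsilon$ of $t$, with $C$ absolute.

An algorithm using at most $T$ operations has at most $3^T$ computation paths. One of them is followed for all $t$ in a set $X\subset[1,2]$ of measure at least $3^{-T}$. On this path the computed ratio is $P(t^2)/Q(t^2)$, with polynomials $P$ and $Q\neq0$ of degree at most $2^{T+2}$.

The polynomial $H(t)=P(t^2)-tQ(t^2)$ is nonzero and has degree at most $2^{T+4}$. Since $2tQ(t^2)=H(-t)-H(t)$, every $t\in X$ satisfies
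$$|H(t)|\le C\varepsilon|Q(t^2)|\le C\varepsilon\max_{[-2,2]}|H|.$$
The Remez inequality states that $\max_I|H|\le(4|I|/|X|)^{\deg H}\sup_X|H|$ for a measurable subset $X$ of an interval $I$. Therefore $1\le C\varepsilon(16\cdot3^T)^{2^{T+4}}$, which gives $T=\Omega(\log\log(1/\varepsilon))$. □

**Proof of Lemma 3.5.** The first two quantities in (6) equal $|s-t|^2$ times, respectively,
$$\int_0^1(1-u)\,\psi''(t+u(s-t))\,du\qquad\text{and}\qquad\Big(\int_0^1\sqrt{\psi''(t+u(s-t))}\,du\Big)^2.$$
For $a>0$, the integral of $|t+u(s-t)|^a$ over $u\in[0,1]$, with or without the factor $1-u$, is continuous in $(s,t)$, homogeneous of degree $a$, and positive off the origin. It is therefore comparable to $(|s|+|t|)^a$. Together with $\psi''\asymp1+|\cdot|^{r-2}$, this proves the first two comparisons. The last follows from $|s|+|t|\asymp|t|+|s-t|$.

Since $\psi'(2^k\bar x^k)\perp U$, summing (6) gives the claim about $\operatorname{gap}_k$. Multiplying $s$ and $t$ by $2^h$ multiplies the third quantity in (6) by at most $2^{rh}$, which gives the claim about $\rho_{k+h}$. □

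**Proof of Theorem 3.6.** Put $y=2^kx^\star$, $z=2^k(\bar x^k-x^\star)\in U$ and $I_k=\{i:|y_i|<1\}$. We have $F(y+z)\le F(y)$, and optimality of $x^\star$ gives $\langle|y|^{r-2}y,z\rangle=0$. By (5) and (6),
$$\sum_i\pi_i(1+|y_i|^{r-2})z_i^2\ \lesssim\ \beta_k^2\ \lesssim\ -\langle\psi'(y),z\rangle\ \le\ \sum_{i\in I_k}\pi_i|y_i||z_i|.\tag{7}$$

(a) Cauchy–Schwarz in (7) gives $\beta_k^2\lesssim\sum_{i\in I_k}\pi_iy_i^2\le S_k$. Coordinate $i$ contributes at most $\pi_i\sum_{j\ge0}2^{-j/2}\le4\pi_i$ to $\sum_kS_k$.

(b) Let $d=\dim U$. In an orthonormal basis of $U$, write $z_i=a_i^\top\xi$ with $a_i,\xi\in\mathbb R^d$ and $\sum_i\pi_ia_ia_i^\top=I$. Condition (4) implies that each $a_i$ has Euclidean length at most one. Taking traces gives $d\le N$. Define
$$Q=\sum_i\pi_i|x_i^\star|^{r-2}a_ia_i^\top,\qquad H=I+2^{k(r-2)}Q,\qquad \sigma_i=a_i^\top H^{-1}a_i\le1.$$
The left side of (7) is $\xi^\top H\xi$, so $|z_i|\lesssim\sigma_i^{1/2}\beta_k$. Substituting this in the right side of (7) gives
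$$\begin{aligned}\beta_k\lesssim\sum_{i\in I_k}\pi_i|y_i|\sigma_i^{1/2}&\le\sum_{i\in I_k}\pi_i|y_i|^{1/2}\big(|y_i|^{r-2}\sigma_i^2\big)^{\frac1{2r}}\\&\le S_k^{1-\frac1{2r}}\Big(\sum_i\pi_i|y_i|^{r-2}\sigma_i^2\Big)^{\frac1{2r}}.\end{aligned}\tag{8}$$
Here we used Hölder's inequality and the bounds $|y_i|,\sigma_i\le1$ on $I_k$.

Write the positive eigenvalues of $Q$ as $2^{-(r-2)\zeta_j}$. There are at most $N$ of them, and they do not depend on $k$. Cauchy–Schwarz gives $\sigma_i^2\le a_i^\top H^{-2}a_i$. Since $t/(1+t)^2\le\min\{t,1/t\}$ for $t>0$,
$$\sum_i\pi_i|y_i|^{r-2}\sigma_i^2\le\operatorname{tr}\big((H-I)H^{-2}\big)\le\sum_j2^{-(r-2)|k-\zeta_j|}.\tag{9}$$

Let $Y_k=\sum_j2^{-(r-2)|k-\zeta_j|/2}$, so that $\sum_kY_k\lesssim N$. Put
$$Z=\{0\}\cup\{\lceil\zeta_j\rceil\}_j\cup\{k\in\mathbb Z:S_k\ge1\text{ or }Y_k\ge1\}.$$
The bounds on $\sum_kS_k$ and $\sum_kY_k$ give $|Z|\lesssim N$. If $k\notin Z$, then $S_k,Y_k<1$ and $|k-\zeta_j|\ge\operatorname{dist}(k,Z)-1$ for all $j$. The right side of (9) is therefore at most $2^{-(r-2)(\operatorname{dist}(k,Z)-1)/2}$. Inserting this in (8) proves (b). □

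## B Proofs from Section 4

**Proof of Lemma 4.1.** Write $\lambda=\lambda_k(x)$. We may assume $\lambda>0$. For $z\in U$, (4), (6) and $\omega\ge\frac12$ give
$$F(y+z)-F(y)-\langle g,z\rangle\asymp\mathcal E_\omega(z)+\|z\|_r^r,\tag{10}$$
$$\max\{\|z\|_\infty^2,\|z\|_r^2\}\le\|z\|_2^2\le2\mathcal E_\omega(z).\tag{11}$$
The lower bound in (10), with $|\langle g,z\rangle|\le\lambda\mathcal E_\omega(z)^{1/2}$, gives $\operatorname{gap}_k(x)\lesssim\lambda^2$.

For $z=s\Delta/\lambda$ with $0<s\le1$, the upper bound in (10) and (11) give $F(y+z)-F(y)\le-s\lambda+Cs^2$. Taking $s$ to be a small multiple of $\min\{\lambda,1\}$ yields $\operatorname{gap}_k(x)\gtrsim\min\{\lambda,1\}^2$. The first assertion now follows from Lemma 3.5.

Suppose $\lambda\le1$. Then $\|\Delta\|_\infty\le\sqrt2\lambda$. As $\log\psi''$ is Lipschitz, for $0\le s\le1$ we have $|\psi''(y+s\Delta)-\omega|\lesssim\lambda\omega$ and $\psi''(y+\Delta)\asymp\omega$. Since $g+\omega\Delta\perp U$, every $z\in U$ satisfies
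$$\langle\psi'(y+\Delta),z\rangle=\langle\psi'(y+\Delta)-g-\omega\Delta,z\rangle\lesssim\lambda\langle\omega|\Delta|,|z|\rangle\lesssim\lambda^2\,\mathcal E_{\psi''(y+\Delta)}(z)^{1/2}.$$
Thus $\lambda_k(x^+)\lesssim\lambda^2$. □

**Proof of Lemma 4.2.** Algorithm 1 uses at most $2T$ solves and never increases $F$. We claim that it lowers $F$ by at least $\tau M/4$ whenever the gap at $y$ lies in $(M/2,M]$. Assume that it does lie there.

*An upper bound on the energy.* Let $\Delta^\star=2^k\bar x^k-y$. Convexity gives $-\langle g,\Delta^\star\rangle>M/2$. The third quantity in (6) is symmetric in $s$ and $t$, so Lemma 3.5 gives $\mathcal E_\omega(\Delta^\star)+\|\Delta^\star\|_r^r\lesssim M$. Shrinking $\Delta^\star$ yields a vector $\Delta^\circ$ that is feasible in line 1 and obeys the same bound.

Consider the conditions
$$\|a\|_{r/(r-2)}\le T/2,\qquad\|v\|_r^r\le M.\tag{12}$$
Since $M\ge M_0$, we have $T\lesssim M^{(r-2)/r}$. Under (12), Hölder's inequality bounds the minimum in line 1 by
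$$\mathcal E_R(\Delta^\circ)\le\mathcal E_\omega(\Delta^\circ)+\big(T/2+M^{(r-2)/r}\big)\|\Delta^\circ\|_r^2\le\kappa M.\tag{13}$$
This fixes $\kappa=\kappa(r)$.

*Conditions (12) persist.* A boosting step adds to $a$ a vector $a'$ with
$$\|a'\|_{r/(r-2)}=\frac{2\kappa M}{T\|\Delta\|_r^2}<\frac12.$$
An averaging step taken under (12) increases $\|v\|_r^r$ by at most a constant times
$$(\eta/T)\langle v^{r-1},|\Delta|\rangle+(\eta/T)^r\|\Delta\|_r^r.$$
For the first term, $\langle v^{r-1},|\Delta|\rangle\le\|v\|_r^{r/2}\mathcal E_R(\Delta)^{1/2}\le\sqrt\kappa M$. For the second, $T^{3r-2}\ge M^{r-2}$ gives
$$T^{-r}\|\Delta\|_r^r\lesssim T^{-r}(M/T)^{r/2}\le M/T.$$
For small $\eta=\eta(r)$, the increase is thus at most $M/T$. There are at most $T$ steps of each kind, so (12) holds throughout by induction, including after the last step.

*There are fewer than $T$ boosting steps.* The minimum in line 1 is positive and never decreases. At a boosting step, (11) gives
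$$\mathcal E_{a'}(e)\le\tfrac12\|e\|_r^2\le\mathcal E_R(e)\qquad(e\in U).$$
For any $\Delta+e$ feasible in line 1, optimality of $\Delta$ therefore gives
$$\begin{aligned}\mathcal E_{R+a'}(\Delta+e)&=\mathcal E_R(\Delta)+\mathcal E_R(e)+\mathcal E_{a'}(\Delta+e)\\&\ge\mathcal E_R(\Delta)+\mathcal E_{a'}(e)+\mathcal E_{a'}(\Delta+e)\\&\ge\mathcal E_R(\Delta)+\tfrac12\mathcal E_{a'}(\Delta)=\mathcal E_R(\Delta)+\kappa M/T.\end{aligned}$$
After $T$ boosting steps the minimum would exceed $\kappa M$, contradicting (13).

*Descent.* The final $z$ is thus an average of $T$ vectors from line 1. Hence $\langle g,z\rangle=-M/2$ and $\mathcal E_\omega(z)\le\kappa M$. Also $|z|\le v/\eta$, so $\|z\|_r^r\le\eta^{-r}M$. By (10), for $\tau\le1$,
$$F(y+\tau z)-F(y)\le-\tau M/2+C\tau^2M.$$
A small $\tau=\tau(r)$ proves the claim.

*Guessing the gap.* By the claim, $\lceil2/\tau\rceil$ calls with parameter $M$ turn a gap of at most $M$ into a gap of at most $M/2$. In pass $j=1,2,\dots$, make these calls for $M=2^jM_0,\,2^{j-1}M_0,\dots,2M_0$, and then stop if $\lambda_k\le c_0/2$. Pass $j$ costs $O_r(2^{j\theta})$ solves. It succeeds once $2^jM_0$ is at least the initial gap. Summing the geometric series proves the lemma. □

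**Proof of Lemma 4.3.** Every round begins with
$$\lambda_k(x)\le c_02^{-h}.\tag{14}$$
Indeed, initially $\psi'(x)=\alpha x\perp U$, so $\lambda_0(x)=0$. If (14) holds, Lemma 4.1 gives $\lambda_k(x)\le c_02^{-2^Jh}$ after line 1. Each of lines 2–4 then establishes (14) for the next round.

By the triangle inequality through $x^\star$ and Lemma 3.5, the point obtained in line 1 satisfies
$$\rho_{k+h}(x,\bar x^{k+h})\lesssim2^{rh/2}\big(2^{-2^Jh}+\beta_k\big)+\beta_{k+h}.\tag{15}$$
Let $\delta(k)=\operatorname{dist}(k,Z)$, with $Z$ from Theorem 3.6. Suppose $\delta(k)\ge Kh$ with $K\ge2$. Then $k$ and $k+h$ are both at distance at least $(K-1)h$ from $Z$, so
$$\min\{\lambda_{k+h}(x),1\}\le C\,2^{rh/2}\big(2^{-2^Jh}+2^{-\gamma(K-1)h}\big).$$
Fix $J$ and $K$, depending only on $r$, so that the right side is at most $c_02^{-2h}$ for all $h\ge1$. The test in line 2 then passes whenever $\delta(k)\ge Kh$. It also passes whenever $\beta_k=\beta_{k+h}=0$.

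We claim that every round begins with
$$\delta(k)\le2Kh.\tag{16}$$
This holds initially because $0\in Z$, and each branch preserves it:

- After a long move, $\delta(k+h)\le2Kh+h\le2K(2h)$.
- Before a halving, the test has failed, so $\delta(k)<Kh=2K(h/2)$.
- Before a short move, $\delta(k)<K$, so $\delta(k+1)\le2K$.

Thus a move from level $k$ has length at least $\max\{1,\delta(k)/(2K)\}$. In particular, at most $\bar k$ moves start below $\bar k$.

At most $|Z|$ of these moves start in $Z$. The others have $1\le\delta(k)\le k<\bar k$. Consider those with $2^j\le\delta(k)<2^{j+1}$, where $1\le2^j\le\bar k$. Their starting levels are $2^j/(2K)$-separated, lie in $[0,\bar k)$, and lie within $2^{j+1}$ of $Z$. So there are $O_r(\min\{N,2^{-j}\bar k\})$ of them. Summing over $j$ gives $O_r(N\log(2+\bar k/N))$ moves in all.

Finally, $h$ starts at $1$ and never falls below $1$, so halvings never outnumber long moves. □

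**Proof of Theorem 4.4.** (a) Define $k_\star\in\mathbb R$ by $2^{k_\star}\|x^\star\|_r=N^{1/r}$, and let $x^0$ be the initial point. We have $\|x^\star\|_r\le\|x^0\|_r\le N^{1/r}/2$. Also, by (4),
$$N^{1/2-1/r}\|x^\star\|_r\ge\|x^\star\|_2\ge\|x^0\|_2\ge\tfrac12.$$
Hence $1\le k_\star\le1+\frac12\log_2N$. Hölder's inequality gives
$$S_k\le N^{1-\frac1{2r}}\|2^kx^\star\|_r^{1/2}=N2^{(k-k_\star)/2}.\tag{17}$$

By (15) with $h=1$ and Theorem 3.6(a), a short move from level $k$ starts recentering with
$$\operatorname{gap}_{k+1}(x)\lesssim1+S_k+S_{k+1}\lesssim N.\tag{18}$$
Recentering does not increase the gap, and all other iterates have decrement at most $c_0$. So every iterate held at level $k$ has $\operatorname{gap}_k(x)\lesssim N$. By (6),
$$\|2^k(x-x^\star)\|_r^r\lesssim\rho_k(x,x^\star)^2\lesssim\operatorname{gap}_k(x)+\beta_k^2\lesssim N.$$
That is, $\|x-x^\star\|_r\lesssim2^{k_\star-k}\|x^\star\|_r$. The required accuracy therefore holds at all levels $k\ge\bar k:=\lceil k_\star+D+C\rceil$, for a suitable $C=C(r)\ge0$.

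Let $X$ be the number of rounds that begin below $\bar k$. Apart from recentering, each costs $J+1$ solves. By (18) and Lemma 4.2, a short move from $k$ costs $O_r(1+S_k^\theta+S_{k+1}^\theta)$ more. At most one move starts from each level. Using also $S_k^\theta\le1+S_k$ and $\sum_kS_k\le4N$, the total cost is at most a constant times
$$X+\min\Big\{\sum_{k=0}^{\bar k}S_k^\theta,\ N\Big\}.\tag{19}$$

Suppose $D\le N$. By (17), the levels $k\le k_\star$ contribute $O_r(N^\theta)$ to the sum. The other $O_r(D)$ levels contribute $O_r(N^\theta D^{1-\theta})$, by Hölder's inequality and $\sum_kS_k\le4N$. Moreover,
$$X\lesssim\bar k\lesssim\log(2N)+D\lesssim N^\theta D^{1-\theta}.$$
If instead $D\ge N$, then $\bar k\lesssim D$, and Lemma 4.3 gives $X+N\lesssim N\log(eD/N)$. In both cases (19) is $O_r(\mathcal T(N,D))$.

(b) By Lemma 4.3, $k\to\infty$. Eventually $|2^kx_i^\star|\ge2$ whenever $x_i^\star\ne0$. From then on $S_k=0$, so $\beta_k=0$ and every test passes. Thus short moves cease and $h\to\infty$.

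Put $y=2^kx$, $y^\star=2^kx^\star$ and $e=y-y^\star\in U$. By (4), (6), Lemma 4.1 and (14), $\|e\|_\infty\lesssim\lambda_k(x)\to0$. We may therefore assume $\|e\|_\infty\le\frac12$. Define
$$\xi=e-\frac{\psi'(y)-\psi'(y^\star)}{\psi''(y)}.$$
If $x_i^\star=0$, then $\xi_i=0$, because $\psi'$ is linear on $[-\frac12,\frac12]$. Otherwise Taylor's theorem gives $|\xi_i|\lesssim e_i^2/|y_i^\star|$, or equivalently
$$2^{-k}|\xi_i|\lesssim\frac{(x_i-x_i^\star)^2}{|x_i^\star|}.\tag{20}$$

Since $\psi'(y^\star)\perp U$, the Newton equation shows that $2^k(x^+-x^\star)=e+\Delta$ is the $\mathcal E_\omega$-orthogonal projection of $\xi$ onto $U$. For a fixed subspace, the projections that are orthogonal for positive diagonal inner products have uniformly bounded Euclidean operator norms (Stewart, 1989; Todd, 1990). Combining this with (20) gives $\|x^+-x^\star\|_2\le C\|x-x^\star\|_2^2$, with $C$ independent of $k$. □

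**Proof of Theorems 3.1 and 3.2.** Apply Theorem 4.4 to the instance from Lemma 2.1, with accuracy parameter $D+O_p(1)$, where $D=\log_2(n/\varepsilon)$. This changes $\mathcal T(N,D)$ by at most a constant factor. When $N=2n$, the cost of computing the weights is absorbed, since $\operatorname{polylog}(n)\lesssim n^\theta\le\mathcal T(N,D)$.

Because $N\ge n-1\ge\log_2n$, we have $D/N\le1+\log_2(1/\varepsilon)$. Hence $\mathcal T(N,D)\lesssim N\log\log(4/\varepsilon)$, which completes Theorem 3.1.

Finally, $x$ is a fixed injective linear image of the potential if $p>2$, and of the flow $W^{1/p}x$ if $p<2$. Theorem 3.2 therefore follows from Theorem 4.4(b). □
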